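# Subgradient Extra-Gradient Algorithms for Pseudomonotone Equilibrium Problems and Fixed-Point Problems with Solutions at Infinite Bregman Distance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lotfikar, Eskandani, Kim and Rassias proved the strong convergence of an anchored subgradient extra-gradient algorithm for a Legendre function $f$ that is finite on a whole reflexive Banach space. We remove the finiteness of $f$. The data are given only on the interior of its domain, and the common solutions, defined by Minty-type and Wolff-type inequalities, may be boundary points where $f=+\infty$. We keep weakened forms of their conditions on the data, assume that the subproblems are solvable, and impose two regularity conditions on $f$ that are automatic in finite dimensions. The unchanged algorithm converges strongly if some solution is an interior point or a locally uniformly rotund boundary point. For bounded domains in $\mathbb R^d$ this is sharp: the algorithm solves all solvable problems if and only if the domain is strictly convex. For arbitrary domains we give a localized variant, which uses projections with respect to an auxiliary totally convex function. It converges strongly if a common solution exists and the mapping has an interior fixed point.

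**Keywords:** equilibrium problem; pseudomonotone bifunction; subgradient extra-gradient method; Legendre function; barrier; Denjoy–Wolff theorem

**MSC:** 47H05; 47H09; 47H10; 47J25

## 1. Introduction

Let $C$ be a closed convex subset of a real reflexive Banach space $X$. Given a bifunction $g$, the equilibrium problem [1] asks for

$$x^*\in C\quad\text{with}\quad g(x^*,y)\ge0\quad\text{for all }y\in C. \tag{1}$$

Its solution set is written $EP(g)$. Minimization problems, saddle point problems and variational inequalities all have this form. Often the solution must also lie in the fixed point set $F(S)$ of a mapping $S$.

Yang and Liu [2] treated this combined problem in Hilbert spaces by joining the subgradient extra-gradient method [3] with Halpern's anchoring [4]. Using the Bregman–Lipschitz-type condition of [5], Lotfikar, Eskandani, Kim and Rassias [6] carried the method to reflexive spaces. Their iteration, with half-spaces $T_n\supset C$ and self-adaptive steps $\lambda_n$, is

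$$\begin{aligned}
y_n&=\operatorname{argmin}\{\lambda_ng(x_n,y)+D_f(y,x_n):y\in C\},\\
z_n&=\operatorname{argmin}\{\lambda_ng(y_n,y)+D_f(y,x_n):y\in T_n\},\\
t_n&=\nabla f^*\big(\alpha_n\nabla f(x_0)+(1-\alpha_n)\nabla f(z_n)\big),\\
x_{n+1}&=\nabla f^*\big(\beta_n\nabla f(z_n)+(1-\beta_n)\nabla f(St_n)\big).
\end{aligned}$$

Theorem 4 of [6] states that $x_n$ converges strongly to the Bregman projection of $x_0$ onto $F(S)\cap EP(g)$. Later work includes inertial methods [7] and shrinking methods for countable families [8].

In [6] the Legendre function $f$ is finite on all of $X$. This excludes entropies and barriers, for which Lipschitz conditions relative to $f$ are most useful, since they allow the data to be singular at the boundary of the domain [9,10]. Boundary solutions cause two difficulties. A short Bregman step no longer indicates that a solution is near. For a barrier, moreover, the quantity $D_f(x^*,x_n)$ on which the usual proofs rest is infinite for every $n$.

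For Bregman proximal methods, boundary solutions are classically treated under paramonotonicity [11]. Langenberg [12] (see also [13]) showed that a suitably curved feasible set can replace conditions of this kind, for functions that are finite up to the boundary. Pauwels [14] proved that, among compact domains, Bregman's boundary axiom holds only on polytopes. For minimization, recent papers prove convergence of iterates under Kurdyka–Łojasiewicz-type conditions [15,16], and $O(\log k/k)$ rates for logarithmic barriers [17]. We know of no convergence theorem for the problem of [6] whose solutions lie outside $\operatorname{dom}f$.

Under Conditions F1, F2 and A1–A5 of Section 2, and assuming that the subproblems are solvable, we prove the following.

1. The iteration of [6] converges strongly if some solution is an interior point or a locally uniformly rotund boundary point of the domain, even if $f=+\infty$ at that point (Theorem 1).
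2. On every bounded domain in $\mathbb R^d$ whose boundary contains a segment, it can fail. If $f$ is strongly convex, it fails for some admissible $\{\alpha_n\}$ even with $S=I$ and a skew-symmetric biaffine $g$ (Theorem 2).
3. On every domain, a localized variant converges strongly to the solution that minimizes a prescribed totally convex function, provided that a solution exists and $S$ has an interior fixed point (Theorem 3).

The use of horoballs is borrowed from the Denjoy–Wolff theory [18,19]. Our boundary fixed points are also a Bregman version of the attractive points of [20]. The outer step of the localized variant is Haugazeau's method in the Bregman form of [21].

Section 2 contains the assumptions and geometric lemmas, and Section 3 the algorithms and theorems. Section 4 treats variational inequalities, and Section 5 works out two examples.

## 2. Materials and Methods

Throughout, $f:X\to(-\infty,+\infty]$ is a proper, lower semicontinuous, convex Legendre function. We put $U=\operatorname{int}\operatorname{dom}f$ and $U^*=\operatorname{int}\operatorname{dom}f^*$, and $B(x,r)$ denotes a closed ball. By [22], the sets $U$ and $U^*$ are nonempty, $f$ and $f^*$ are strictly convex and Gâteaux differentiable on them, and $\partial f(x)=\emptyset$ for $x\notin U$. Moreover, $\nabla f:U\to U^*$ is a bijection with inverse $\nabla f^*$.

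For $p\in X$ and $x\in U$, the Bregman distance is

$$D_f(p,x)=f(p)-f(x)-\langle p-x,\nabla f(x)\rangle\in[0,+\infty].$$

For $x,y\in U$ it satisfies

$$D_f(x,y)=D_{f^*}(\nabla f(y),\nabla f(x))\le\langle x-y,\nabla f(x)-\nabla f(y)\rangle. \tag{2}$$

Dropping the possibly infinite term $f(p)$ gives the real number

$$h_p(x)=f^*(\nabla f(x))-\langle p,\nabla f(x)\rangle=\sup_{v\in X}\{\langle v-p,\nabla f(x)\rangle-f(v)\}. \tag{3}$$

Thus $D_f(p,x)=f(p)+h_p(x)$, and $h_p(x)$ is continuous and affine in $p$. Direct expansion shows that, for all $p\in X$ and $x,z\in U$,

$$h_p(z)-h_p(x)+D_f(z,x)=\langle p-z,\nabla f(x)-\nabla f(z)\rangle. \tag{4}$$

If $m=\nabla f^*(\theta\nabla f(x)+(1-\theta)\nabla f(y))$ with $\theta\in[0,1]$, then two applications of (4) give

$$h_p(m)=\theta[h_p(x)-D_f(m,x)]+(1-\theta)[h_p(y)-D_f(m,y)]. \tag{5}$$

Finally, if $f\le K$ on $B(v,r)$, then (3) gives

$$h_p(x)\ge\langle v-p,\nabla f(x)\rangle+r\|\nabla f(x)\|-K. \tag{6}$$

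Fix the anchor $x_0\in U$. Replacing $f$ by $D_f(\cdot,x_0)$ changes neither $D_f$ nor the algorithms, and it shifts each $h_p$ by a constant. In all proofs we therefore assume

$$f\ge0,\qquad f(x_0)=0,\qquad\nabla f(x_0)=0,\qquad h_p(x_0)=0. \tag{7}$$

Then $0\in U^*$, so the sublevel sets of $f$ are bounded.

**Definition 1.** (i) A sequence $\{a_k\}\subset U$ is *$f$-bounded* if both $\{a_k\}$ and $\{\nabla f(a_k)\}$ are bounded.

(ii) A point $p\in\partial U$ is *locally uniformly rotund*, or briefly *rotund*, if for each $\varepsilon>0$ there is $r>0$ such that $B(\frac{p+x}2,r)\subset U$ whenever $x\in\overline U$ and $\|x-p\|=\varepsilon$.

In finite dimensions, compactness shows that $p$ is rotund exactly when it lies on no nondegenerate segment of $\partial U$. We use two conditions on $f$.

**F1.** If one of $\{a_k\},\{b_k\}\subset U$ is $f$-bounded and $D_f(a_k,b_k)\to0$, then $\|a_k-b_k\|+\|\nabla f(a_k)-\nabla f(b_k)\|\to0$.

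**F2.** $f$ is bounded on every bounded set at positive distance from $X\setminus U$ (on every bounded set, if $U=X$).

By F2 and (6), a bounded sequence at positive distance from $X\setminus U$ is $f$-bounded.

**Lemma 1.** *If $\dim X<\infty$, every Legendre function satisfies F1 and F2. In general, F1 holds if $f$ and $f^*$ are finite and uniformly convex on bounded sets.*

**Proof of Lemma 1.** In finite dimensions, F2 follows from the continuity of $f$ on $U$.

For F1, take $\psi=f$ and the two given sequences, or $\psi=f^*$ and their gradients. Call them $\{c_k\}$ and $\{c_k'\}$, where $\{c_k\}$ comes from the $f$-bounded sequence. By (2),

$$\min\{D_\psi(c_k,c_k'),D_\psi(c_k',c_k)\}\to0,$$

and we must show that $\|c_k-c_k'\|\to0$. By convexity, neither distance increases when $c_k'$ is moved toward $c_k$ along their segment. So if the claim fails, we may assume along a subsequence that $\|c_k-c_k'\|=\varepsilon$, with $\varepsilon>0$ as small as we like. This contradicts uniform convexity on bounded sets.

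In finite dimensions, the graph of $\partial f$ is closed, so we may assume that $c_k\to c\in\operatorname{int}\operatorname{dom}\psi$. For small $\varepsilon$ we may also assume that $c_k'\to c'\in\operatorname{int}\operatorname{dom}\psi$. By continuity, one of $D_\psi(c,c')$ and $D_\psi(c',c)$ vanishes, which contradicts strict convexity. □

**Lemma 2.** *Under F1, every weak cluster point of an $f$-bounded sequence lies in $U$.*

**Proof of Lemma 2.** Suppose that $\{a_k\}$ is $f$-bounded and $a_k\rightharpoonup a\notin U$. Choose $\eta\in X^*\setminus\{0\}$ with $\langle v-a,\eta\rangle\le0$ for all $v\in\overline U$. Then $f^*(\cdot+\eta)\le f^*+\langle a,\eta\rangle$, so $U^*+\eta\subset U^*$. Put $b_k=\nabla f^*(\nabla f(a_k)+\eta)$. By (2),

$$D_f(a_k,b_k)\le\langle b_k-a_k,\eta\rangle\le\langle a-a_k,\eta\rangle\to0.$$

Now F1 gives $\eta=0$, a contradiction. □

The next lemma describes the horoballs $\{h_p\le\text{const}\}$. A finite-dimensional relative for $f(p)<\infty$ is Lemma 1 of [14].

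**Lemma 3.** *Assume F2 and let $p\in\partial U$ be rotund. If $\sup_kh_p(a_k)<\infty$ and $\|\nabla f(a_k)\|\to\infty$, then $a_k\to p$.*

**Proof of Lemma 3.** Suppose that $\|a_k-p\|\ge\varepsilon$ along a subsequence. Put $\xi_k=\nabla f(a_k)$ and $\theta_k=\varepsilon/(2\|a_k-p\|)\le\frac12$. By rotundity and F2, there are $r,K>0$ such that $f\le K$ on every ball $B(p+\theta_k(a_k-p),r)$. Choose $v\in U\cap B(p,r)$. Convexity and $f\ge0$ give

$$\langle a_k-p,\xi_k\rangle\ge\langle a_k-v,\xi_k\rangle-r\|\xi_k\|\ge-f(v)-r\|\xi_k\|.$$

By (6), $h_p(a_k)\ge\frac r2\|\xi_k\|-f(v)-K\to\infty$, a contradiction. □

From now on $C\cap U\ne\emptyset$, $S:U\to U$, and $g:U\times X\to(-\infty,+\infty]$ satisfies $g(x,x)=0$ on $C\cap U$. The Minty set, the Wolff set and the solution set are

$$\begin{aligned}
M(g)&=\{p\in C\cap\overline U:\ g(y,p)\le0\ \text{ for all }y\in C\cap U\},\\
W(S)&=\{p\in\overline U:\ h_p(Sx)\le h_p(x)\ \text{ for all }x\in U\},\\
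\Omega&=M(g)\cap W(S).
\end{aligned}$$

Our conditions on the data are as follows.

**A1.** For $x,y\in C\cap U$, $g(x,y)\ge0$ implies $g(y,x)\le0$.

**A2.** There is $c>0$ such that, for $x,z\in U$ and $y\in C\cap U$,
$$g(x,z)-g(x,y)-g(y,z)\le c\,[D_f(y,x)+D_f(z,y)].$$

**A3.** For $x\in U$, the function $g(x,\cdot)$ is convex, lower semicontinuous and finite on $U$.

**A4.** Either $g(\cdot,y)$ is sequentially weakly upper semicontinuous on $C\cap U$ for each $y\in C\cap U$, or $g$ is monotone on $C\cap U$.

**A5.** If $\{a_k\}$ is $f$-bounded, $a_k\rightharpoonup a\in U$ and $\|a_k-Sa_k\|\to0$, then $a\in W(S)$.

No continuity of $S$ or of $g(\cdot,y)$ is required at $\partial U$.

**Remark 1.** The sets $M(g)$ and $W(S)$ are closed and convex, and they extend the usual solution sets.

Let $p\in M(g)$, $y\in C\cap U$ and $y_s=p+s(y-p)$ with $0<s<1$. Convexity gives $0=g(y_s,y_s)\le sg(y_s,y)$. Hence $g(p,y)\ge0$ whenever $g(\cdot,y)$ is defined at $p$ and upper semicontinuous along the segment. In particular, $M(g)=EP(g)$ if $U=X$ and the first alternative of A4 holds.

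If $p\in W(S)\cap U$, then $D_f(p,Sp)\le0$. Together with A5, this gives $F(S)=W(S)\cap U$. Therefore $W(S)=\overline{F(S)}$ whenever $F(S)\ne\emptyset$. Every Bregman relatively nonexpansive mapping satisfies A5.

**Lemma 4.** *Assume A1, A3 and A4. Let $v,y_k\in C\cap U$, $y_k\rightharpoonup\bar y\in U$ and $\liminf_kg(y_k,v)\ge0$. Then $g(v,\bar y)\le0$.*

**Proof of Lemma 4.** Note that $\bar y\in C$. Under the first alternative of A4, $g(\bar y,v)\ge0$ and A1 applies. Under the second, $g(v,\bar y)\le\liminf g(v,y_k)\le\liminf(-g(y_k,v))\le0$. □

The last lemma is the Brøndsted–Rockafellar theorem, applied to the $\varepsilon$-subgradient $\nabla f(x)$ of $f$ at $y$.

**Lemma 5** ([23])**.** *If $x,y\in U$ and $D_f(y,x)\le\varepsilon$, there is $y'\in U$ with $\|y'-y\|\le\sqrt\varepsilon$ and $\|\nabla f(y')-\nabla f(x)\|\le\sqrt\varepsilon$.*

## 3. Main Results

Throughout this section we assume that the minima in Steps 1 and 2 of Algorithm 1 are attained whenever these steps are used. This is automatic if $f$ is supercoercive, as in [6], and in particular if $U$ is bounded. Algorithm 1 is that of [6], without the upper bound on $\lambda_0$.

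> **Algorithm 1** (Anchored subgradient extra-gradient algorithm [6])
>
> Take $x_0\in U$, $\lambda_0>0$, $\mu\in(0,1)$, $\beta_n\in[\underline\beta,\overline\beta]\subset(0,1)$ and $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
>
> **Step 1.** Let $y_n=\operatorname{argmin}\{\lambda_ng(x_n,y)+D_f(y,x_n):y\in C\}$.
>
> **Step 2.** Take $w_n\in\partial_2g(x_n,y_n)$ for which $\nu_n=\nabla f(x_n)-\lambda_nw_n-\nabla f(y_n)$ lies in the normal cone $N_C(y_n)$. Let $T_n=\{v:\langle v-y_n,\nu_n\rangle\le0\}$ and
> $$z_n=\operatorname{argmin}\{\lambda_ng(y_n,y)+D_f(y,x_n):y\in T_n\}.$$
> Put $d_n=D_f(y_n,x_n)+D_f(z_n,y_n)$ and $\Delta_n=g(x_n,z_n)-g(x_n,y_n)-g(y_n,z_n)$. Let $\lambda_{n+1}=\min\{\lambda_n,\mu d_n/\Delta_n\}$ if $\Delta_n>0$, and $\lambda_{n+1}=\lambda_n$ otherwise.
>
> **Step 3.** Let
> $$t_n=\nabla f^*(\alpha_n\nabla f(x_0)+(1-\alpha_n)\nabla f(z_n)),\qquad x_{n+1}=\nabla f^*(\beta_n\nabla f(z_n)+(1-\beta_n)\nabla f(St_n)).$$

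We write $\gamma_n=(1-\beta_n)\alpha_n$, so that $\gamma_n\to0$ and $\sum\gamma_n=\infty$.

**Lemma 6.** *Assume A2 and A3. Then Algorithm 1 is well defined, its points lie in $U$, and $\lambda_n$ decreases to some $\lambda\ge\min\{\lambda_0,\mu/c\}$. For every $p\in C$,*

$$h_p(z_n)\le h_p(x_n)-\Big(1-\frac{\mu\lambda_n}{\lambda_{n+1}}\Big)d_n+\lambda_ng(y_n,p). \tag{8}$$

**Proof of Lemma 6.** The functions $f$ and $g(x_n,\cdot)$ are continuous at the points of $C\cap U$. The subdifferential sum rule therefore gives

$$\nabla f(x_n)\in\lambda_n\partial_2g(x_n,y_n)+\partial f(y_n)+N_C(y_n).$$

Hence $y_n\in U$, the minimizer is unique, $w_n$ exists and $C\subset T_n$. In the same way $z_n\in U$. Step 3 is defined because $U^*$ is convex. By A2, $\mu d_n/\Delta_n\ge\mu/c$ whenever $\Delta_n>0$, which gives the bound on $\lambda$.

The optimality condition for $z_n$ and the inclusion $z_n\in T_n$ give, respectively,

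$$\begin{aligned}
\langle p-z_n,\nabla f(x_n)-\nabla f(z_n)\rangle&\le\lambda_n[g(y_n,p)-g(y_n,z_n)],\\
\langle z_n-y_n,\nabla f(x_n)-\nabla f(y_n)\rangle&\le\lambda_n\langle z_n-y_n,w_n\rangle\le\lambda_n[g(x_n,z_n)-g(x_n,y_n)].
\end{aligned}$$

By (4), the left sides add up to $h_p(z_n)-h_p(x_n)+d_n$. The right sides add up to $\lambda_ng(y_n,p)+\lambda_n\Delta_n$, and $\Delta_n\le\mu d_n/\lambda_{n+1}$. □

We can now prove the first convergence theorem.

**Theorem 1.** *Assume F1 and A1–A5, and let $\{x_n\}$ be generated by Algorithm 1.*

*(i) If $\Omega\cap U\ne\emptyset$, then $x_n$ converges strongly to the unique minimizer of $D_f(\cdot,x_0)$ on $\Omega$, and this minimizer lies in $U$.*

*(ii) If F2 holds, $\Omega\cap U=\emptyset$ and $\Omega$ contains a rotund point $p$, then $\Omega=\{p\}$ and $x_n\to p$ strongly. The value $f(p)$ may be $+\infty$.*

**Proof of Theorem 1.** In case (i), $f$ has a minimizer $p$ on $\Omega$, because its sublevel sets are weakly compact. The sum rule gives $0\in\partial f(p)+N_\Omega(p)$. Hence $p\in U$, and $p$ is unique by strict convexity.

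In case (ii), the midpoint of $p$ and any other point of $\Omega$ would lie in $\Omega\cap U$, so $\Omega=\{p\}$. In both cases, $f\ge f(p)$ on $\Omega$.

Put $s_n=h_p(x_n)$ and

$$r_n=d_n+D_f(t_n,z_n)+D_f(x_{n+1},z_n)+D_f(x_{n+1},St_n).$$

Since $g(y_n,p)\le0$, Lemma 6 gives $h_p(z_n)\le s_n-\frac{1-\mu}2d_n$ for large $n$. By (5), (7) and $p\in W(S)$,

$$\begin{aligned}
h_p(t_n)&=(1-\alpha_n)[h_p(z_n)-D_f(t_n,z_n)]-\alpha_nf(t_n),\\
s_{n+1}&\le\beta_n[h_p(z_n)-D_f(x_{n+1},z_n)]+(1-\beta_n)[h_p(t_n)-D_f(x_{n+1},St_n)].
\end{aligned}\tag{9}$$

Hence there is $\kappa>0$ such that, for large $n$,

$$s_{n+1}\le(1-\gamma_n)s_n-\gamma_nf(t_n)-\kappa r_n. \tag{10}$$

In particular, $\{s_n\}$ and $\{h_p(t_n)\}$ are bounded above.

Fix a real number $L<f(p)$. We claim that

$$\gamma_nf(t_n)+\kappa r_n\ge\gamma_nL\qquad\text{for all large }n. \tag{11}$$

Otherwise $f(t_n)<L$ and $r_n\to0$ along a subsequence. We work along this subsequence and may assume that $t_n\rightharpoonup\bar x$. Then $f(\bar x)\le L$, so $\bar x\notin\Omega$.

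The gradients $\nabla f(t_n)$ are bounded. In case (i), this follows from (6) with $v=p$, since $f$ is continuous at $p$. In case (ii), unbounded gradients would give $\bar x=p$ by Lemma 3. Thus $\{t_n\}$ is $f$-bounded, and $\bar x\in U$ by Lemma 2.

Apply F1 successively to the pairs

$$(t_n,z_n),\quad(z_n,y_n),\quad(y_n,x_n),\quad(x_{n+1},z_n),\quad(x_{n+1},St_n).$$

All these sequences are $f$-bounded, and their mutual differences tend to zero, as do the differences of their gradients. By A5, $\bar x\in W(S)$. Also $y_n\rightharpoonup\bar x$, so $\bar x\in C$.

For $v\in C\cap U$, (2) and (4) give $h_v(z_n)-h_v(x_n)\to0$. Hence $\liminf g(y_n,v)\ge0$ by (8), and Lemma 4 gives $g(v,\bar x)\le0$. Thus $\bar x\in\Omega$. This contradiction proves (11).

By (10) and (11), $s_{n+1}+L\le(1-\gamma_n)(s_n+L)$ for large $n$. Since $\sum\gamma_n=\infty$ and $L<f(p)$ is arbitrary,

$$\limsup_{n\to\infty}h_p(x_n)\le-f(p), \tag{12}$$

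where the right side may be $-\infty$.

**Case (i).** Inequality (12) says that $D_f(p,x_n)\to0$. By F1, $x_n\to p$.

**Case (ii).** Suppose that a subsequence of $\{\nabla f(x_n)\}$ converges weakly to $\xi$. By (3), (12) and the weak lower semicontinuity of $f^*$,

$$f^*(\xi)-\langle p,\xi\rangle\le-f(p).$$

This is impossible if $f(p)=+\infty$. If $f(p)$ is finite, it says that $\xi\in\partial f(p)$, which is impossible because $p\notin U$. By reflexivity, $\|\nabla f(x_n)\|\to\infty$, and Lemma 3 gives $x_n\to p$. □

**Remark 2.** The proof in [6] uses two facts that are not listed among its hypotheses: $f^*$ is uniformly convex on bounded sets, and the Lipschitz-type inequality holds at points $x_n,z_n$ outside $C$. With these understood, Lemma 1 and Remark 1 show that Theorem 4 of [6] is contained in the case $U=X$ of Theorem 1(i).

**Remark 3.** If $\lambda_0\le\mu/c$, the step size is constant. Then (7)–(9) give $h_p(x_n)\le0$ for all $n$ and all $p\in\Omega$, for any choice of $\alpha_n\in(0,1)$.

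We next show that rotundity cannot be dropped.

**Theorem 2.** *Let $X=C=\mathbb R^d$, let $U$ be bounded, and suppose that $\partial U$ contains a nondegenerate segment. Fix $x_0\in U$.*

*(a) Let $g=0$. Consider any deterministic method that generates a sequence from countably many evaluations of $S$, such as Algorithm 1 with any parameters. There is a mapping $S$ satisfying A5, with $\Omega\ne\emptyset$, for which this sequence does not converge to a point of $\Omega$.*

*(b) Let $f$ be strongly convex and $S=I$. For any admissible $\lambda_0,\mu,\{\beta_n\}$, there are a skew-symmetric biaffine $g$ satisfying A1–A4, with $\Omega\neq\emptyset$, and an admissible $\{\alpha_n\}$ such that Algorithm 1 has a cluster point outside $\Omega$.*

**Proof of Theorem 2.** Since $U$ is bounded, $U^*=X^*$. Supporting $U$ at the midpoint of the segment gives an affine function $\psi$, positive on $U$, such that $E=\overline U\cap\{\psi=0\}$ contains the segment.

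(a) Let $S_0x=\nabla f^*(\nabla f(x)-\nabla\psi)$. By (4), for $p\in E$,

$$h_p(S_0x)-h_p(x)\le-\psi(S_0x)<0,$$

so $E\subset W(S_0)$. The mapping $S_0$ is continuous and has no fixed point, so it satisfies A5. If the method does not converge for $S_0$, we are done. Otherwise let $q$ be its limit.

Choose $p\in E\setminus\{q\}$, and a point $a\in U$ that is never queried and is not on the line through $p$ and $q$. There is $\eta$ with $\langle a-p,\eta\rangle<0<\langle a-q,\eta\rangle$. Put $b=\nabla f^*(\nabla f(a)+s\eta)$. Differentiating (3) at $s=0$ shows that, for small $s>0$,

$$h_p(b)<h_p(a),\qquad h_q(b)>h_q(a).$$

Let $Sa=b$ and $S=S_0$ elsewhere. This mapping has no asymptotic fixed point in $U$, so A5 holds. Moreover, $p\in W(S)$ and $q\notin W(S)$. The method generates the same sequence for $S$ as for $S_0$.

(b) The point $\pi(R)=\nabla f^*(-R\nabla\psi)$ minimizes $f+R\psi$. Hence $\psi(\pi(R))\le\psi(v)+f(v)/R$ for all $v\in U$ and $R>0$. We can therefore choose $R_j\to\infty$ with $\pi(R_j)\to q\in E$.

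Move the origin to the midpoint of $q$ and another point of $E$. Then $\psi$ is linear, $q\ne0$ and $\pm q\in E$. Take a linear function $\chi$ with $\chi(q)>0$, and put

$$g(x,y)=\psi(x)\chi(y)-\chi(x)\psi(y).$$

This bifunction is monotone. We have $0\in\Omega$, while $q\notin\Omega$ because $g(y,q)=\psi(y)\chi(q)>0$ on $U$. The left side of A2 equals $g(x-y,z-y)$, so A2 follows from strong convexity. After scaling $\chi$ down, we may assume that $c\le\mu/\lambda_0$ and that $\lambda_0|\chi|\le1$ on $U$. Thus $\lambda_n=\lambda_0=\lambda$.

Here $T_n=X$, and $\nabla f(x_n)=-a_n\chi-b_n\psi$, where $a_0=b_0=0$ and

$$a_{n+1}=(1-\gamma_n)(a_n+\lambda\psi(y_n)),\qquad b_{n+1}=(1-\gamma_n)b_n',\qquad b_n'=b_n-\lambda\chi(y_n). \tag{13}$$

We record two estimates that are uniform in the choice of $\{\gamma_n\}$. By Remark 3 and (3), for $v\in U$ with $\chi(v)<0$,

$$0\le a_n\le\frac{\psi(v)b_n+f(v)}{|\chi(v)|}. \tag{14}$$

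Hence $\{b_n\}$ is bounded below. Taking $v$ near $-q$, we also see that $a_n/b_n$ is uniformly small when $b_n$ is large.

Next, $\nabla f(y_n)=-b_n\psi+\zeta_n$ with $\|\zeta_n\|\le K(a_n+1)$ for a constant $K$. Since $y_n$ minimizes $f+b_n\psi-\zeta_n$, for $b_n>0$ and $v\in U$ we have

$$\psi(y_n)\le\psi(v)+\big(f(v)+\|\zeta_n\|\operatorname{diam}U\big)/b_n.$$

So there is a function $\omega$, with $\omega(R)\to0$ as $R\to\infty$, such that

$$\psi(y_n)\le\omega(R)\qquad\text{whenever }b_n\ge R. \tag{15}$$

We choose $\gamma_n$ in stages $k=1,2,\dots$. In stage $k$, put $\gamma=(1-\overline\beta)/(3k)$. Take $R=R_j$ with $j\ge k$ so large that $\gamma R\ge2$ and $\lambda\omega(R)/\gamma\le1/k$. The stage has two phases.

In the first phase, let $\gamma_n$ run through $\gamma,\gamma/2,\gamma/3,\dots$. If this phase lasted forever, $\{b_n\}$ would be unbounded above. Indeed, otherwise $\{a_n\}$ and $\{\nabla f(y_n)\}$ would be bounded by (14). Then $\{y_n\}$ would lie in a compact subset of $U$, so $\inf\psi(y_n)>0$, and (13) would force $a_n\to\infty$. We may therefore end this phase at an index $m$ such that the $\gamma_n$ used in it add up to at least $1$, and

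$$b_m\ge R+2,\qquad 2Ra_m/b_m\le1/k.$$

In the second phase, use $\gamma_n=\gamma$ as long as $b_n'>R/(1-\gamma)^2$. Each such step gives $R+2\le b_{n+1}\le b_n-1$. Hence there is a first index $l\ge m$ at which the condition fails, and $b_l'>R$. Put $\gamma_l=1-R/b_l'\in(0,2\gamma]$, so that $b_{l+1}=R$. This ends the stage.

Let $\Pi_n=\prod_{i=n}^l(1-\gamma_i)$, and note that $\sum_{n=m}^l\Pi_n\le1/\gamma$. Unrolling (13) and using (15), we get

$$R\ge\Pi_mb_m-\frac1\gamma,\qquad a_{l+1}\le\Pi_ma_m+\frac{\lambda\omega(R)}\gamma.$$

The first inequality gives $\Pi_m\le2R/b_m$, and then the second gives $a_{l+1}\le2/k$. Strong convexity makes $\nabla f^*$ Lipschitz, so $\|x_{l+1}-\pi(R)\|=O(1/k)$. Thus $q$ is a cluster point of $\{x_n\}$. Finally, $\alpha_n=\gamma_n/(1-\beta_n)$ lies in $(0,1)$, tends to zero and has infinite sum. □

Lemma 1 and Theorems 1 and 2 together give an exact criterion.

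**Corollary 1.** *Let $f$ be any Legendre function on $\mathbb R^d$ with bounded domain. Algorithm 1 converges to a point of $\Omega$ for all $C,g,S$ satisfying A1–A5 with $\Omega\ne\emptyset$ if and only if $\partial U$ contains no nondegenerate segment.*

On domains with flat faces the algorithm must therefore be changed. We restart the extra-gradient steps from the anchor, confine the points $y_n$ to a small ball around a candidate solution, and use them to cut the candidate off.

Let $\phi:X\to\mathbb R$ be continuous, convex, coercive, Gâteaux differentiable and totally convex on bounded sets. The last property implies that $\|a_k-b_k\|\to0$ whenever $\{b_k\}$ is bounded and $D_\phi(a_k,b_k)\to0$ [23]. In a smooth uniformly convex space, $\phi=\|\cdot-x_0\|^2$ is an example.

> **Algorithm 2** (Localized subgradient extra-gradient algorithm)
>
> Take the parameters of Algorithm 1 and positive integers $N_n\to\infty$. Put $\delta_n=2^{-j}$ when $n$ is an odd multiple of $2^{j-1}$. Let $\{q_n\}$ be the sequence that Algorithm 1 generates for $S$ with $g=0$ and $C=X$. Let $u_1$ minimize $\phi$ on $C\cap\overline U$.
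>
> **Step 1.** Put $C_n=C\cap B(u_n,\delta_n)$ and $x^0=x_0$. For $0\le i<N_n$, apply Steps 1 and 2 of Algorithm 1 at $x^i$, with $C_n$ in place of $C$. Call the results $y^i,z^i,d^i$, and put $x^{i+1}=z^i$. The step size is updated each time and is never reset.
>
> **Step 2.** Put $e_n=(1-\delta_n)u_n+\delta_nq_n$. Let $Q_n$ be the set of $p\in C\cap\overline U$ such that
> $$g(y^i,p)\le0\ \ (0\le i<N_n),\qquad h_p(Se_n)\le h_p(e_n),\qquad\langle p-u_n,\nabla\phi(u_n)\rangle\ge0.$$
>
> **Step 3.** Let $u_{n+1}$ minimize $\phi$ on $Q_n$.

**Theorem 3.** *Assume F1, F2 and A1–A5, and let $F(S)\ne\emptyset$ and $\Omega\ne\emptyset$. Then Algorithm 2 is well defined, and $u_n$ converges strongly to the minimizer $p$ of $\phi$ on $\Omega$. No condition on the shape of $U$ is needed, and $\Omega$ may be disjoint from $\operatorname{dom}f$.*

**Proof of Theorem 3.** By Theorem 1(i), $q_n\to q\in W(S)\cap U$. Since $C\cap\overline U=\overline{C\cap U}$, each $C_n$ meets $U$, so Lemma 6 applies to the inner steps. Their step sizes form a single nonincreasing sequence with limit $\lambda>0$. Also $e_n\in U$.

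By induction and the optimality condition for $u_n$, the closed convex set $Q_n$ contains $\Omega$. The last constraint in $Q_n$ gives

$$D_\phi(u_{n+1},u_n)\le\phi(u_{n+1})-\phi(u_n),\qquad D_\phi(p,u_n)\le\phi(p)-\phi(u_n). \tag{16}$$

Thus $\phi(u_n)$ increases to a finite limit, $\{u_n\}$ is bounded, and $\|u_{n+1}-u_n\|\to0$.

Let $u\in C\cap\overline U$ be a weak cluster point. It suffices to show that $u\in\Omega$. Indeed, then $\phi(p)\le\phi(u)\le\lim\phi(u_n)$, and (16) gives $u_n\to p$.

Each value $\delta=2^{-j}$ occurs periodically in $\{\delta_n\}$. Hence, for each such $\delta$, there is a subsequence along which $\delta_n=\delta$ and $u_n\rightharpoonup u$. The limits below are taken along these subsequences.

*First, we show that $u\in W(S)$.* Fix $\delta$ and put $e_n'=(1-\delta)u_{n+1}+\delta q$. The sequences $\{e_n\}$ and $\{e_n'\}$ are bounded and at positive distance from $X\setminus U$, so they are $f$-bounded. Since $\|e_n-e_n'\|\to0$, (2) gives $D_f(e_n',e_n)\to0$.

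The inequality $h_v(Se_n)\le h_v(e_n)$ is affine in $v$ and holds for $v=u_{n+1}$ and $v=q$. Therefore $D_f(e_n',Se_n)\le D_f(e_n',e_n)\to0$. By F1, $\|e_n-Se_n\|\to0$, and A5 gives $(1-\delta)u+\delta q\in W(S)$. Letting $\delta\to0$, we get $u\in W(S)$.

*Second, we show that $u\in M(g)$.* Suppose that $g(v,u)>0$ for some $v\in C\cap U$. By A3, there is a continuous affine function $\ell\le g(v,\cdot)$ with $\ell(u)>0$. Fix $\delta$ so small that, for large $n$ in the corresponding subsequence,

$$\ell\ge\tfrac12\ell(u)\quad\text{on }B(u_n,\delta). \tag{17}$$

By A1, all inner points of these iterations satisfy $g(y^i,v)<0$.

Fix $\theta\in(0,1)$ so small that $v_n=(1-\theta)u_{n+1}+\theta v$ lies in $C_n$ for large $n$. Since $u_{n+1}\in Q_n$, convexity gives $g(y^i,v_n)\le\theta g(y^i,v)$. So for large $n$, (8) yields

$$h_{v_n}(x^{i+1})\le h_{v_n}(x^i)-\frac{1-\mu}2d^i-\lambda\theta|g(y^i,v)|,\qquad0\le i<N_n. \tag{18}$$

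The sequence $\{v_n\}$ is bounded and at positive distance from $X\setminus U$. By F2, there are $r,K>0$ with $f\le K$ on all the balls $B(v_n,r)$. Since $h_{v_n}(x^0)=0$, (18) and (6) give $\|\nabla f(x^i)\|\le K/r$.

Also $h_{v_n}\ge-f(v_n)\ge-K$. Summing (18) therefore gives an index $i=i(n)$ with

$$\frac{1-\mu}2d^i+\lambda\theta|g(y^i,v)|\le\frac K{N_n}\to0.$$

The points $y^{i(n)}\in C_n$ are bounded. By Lemma 5, they differ from an $f$-bounded sequence by a sequence tending to zero. By Lemma 2, they have a weak cluster point $\bar y\in U$. Lemma 4 gives $g(v,\bar y)\le0$, whereas (17) gives $g(v,\bar y)\ge\ell(\bar y)>0$. This contradiction completes the proof. □

**Remark 4.** By Theorem 2(a), the hypothesis $F(S)\ne\emptyset$ cannot be omitted, for Algorithm 2 or for any other deterministic method based on evaluations of $S$. Algorithm 2 costs more than Algorithm 1: each iteration needs $N_n$ extra-gradient steps and one minimization of $\phi$. The growth of $N_n$ may, however, be arbitrarily slow.

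## 4. Application

Let $A:U\to X^*$ and $g(x,y)=\langle y-x,Ax\rangle$. Then A3 holds, and A2 becomes

$$\langle z-y,Ax-Ay\rangle\le c\,[D_f(y,x)+D_f(z,y)], \tag{19}$$

which is the relative Lipschitz condition of [10]. It allows $A$ to be unbounded near $\partial U$. The set $M(g)$ consists of the Minty solutions of the variational inequality for $A$ on $C\cap\overline U$. On bounded domains their existence need not be assumed.

**Corollary 2.** *Let $U$ be bounded, let F1 and F2 hold, and let $S=I$. Suppose that $g(x,y)=\langle y-x,Ax\rangle$ satisfies A1, A2 and A4, as it does when $A$ is monotone and satisfies (19). Then $M(g)\ne\emptyset$. For any $\phi$ as in Section 3, Algorithm 2 converges strongly to a point of $M(g)$. So does Algorithm 1 if every point of $\partial U$ is rotund.*

**Proof of Corollary 2.** For $y\in C\cap U$, the set $G(y)=\{p\in C\cap\overline U:g(y,p)\le0\}$ is weakly compact. If $p$ is a convex combination of $y_1,\dots,y_m\in C\cap U$, then $0=g(p,p)\le\max_ig(p,y_i)$, so $p\in\bigcup_iG(y_i)$ by A1. Fan's lemma [24] states that compact sets with this covering property have a common point. Thus $M(g)\ne\emptyset$, and Theorems 1 and 3 apply. □

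For instance, let $X$ be uniformly convex and uniformly smooth, with duality mapping $J$. Let $f(x)=-\log(1-\|x\|^2)$ on the open unit ball. Then F2 holds and every boundary point is rotund. Since $f-\|\cdot\|^2$ is convex, $D_f(a_k,b_k)\to0$ implies $\|a_k-b_k\|\to0$. An $f$-bounded sequence stays in a smaller ball, and $\nabla f(x)=2Jx/(1-\|x\|^2)$ is uniformly continuous on such balls. Hence F1 holds as well.

## 5. Examples

The following two examples are analyzed exactly, without numerical computation.

**Example 1.** Let $X=C$ be a Hilbert space, $f(x)=-\log(1-\|x\|^2)$ and $x_0=0$. Then $\nabla f^*(\xi)=\xi/(1+\sqrt{1+\|\xi\|^2})$, so Algorithm 1 is explicit for variational inequalities. Fix a unit vector $p$ and a bounded skew-adjoint operator $B$, and put

$$Ax=B(x-p)-\frac p{1+\langle x,p\rangle},\qquad Sx=\nabla f^*(\nabla f(x)+p).$$

The second term of $A$ is the gradient of the convex function $\varphi(x)=-\log(1+\langle x,p\rangle)$. Thus $A$ is monotone, and it is unbounded near $-p$. The function

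$$f(x)-\varphi(x)=-\log\Big(2-\frac{\|x+p\|^2}{1+\langle x,p\rangle}\Big)$$

is convex, so $D_\varphi\le D_f$. The three-point identity for $\varphi$ and the bound $D_f(y,x)\ge\|y-x\|^2$ now give (19) with $c=1+\|B\|/2$.

We have $\langle p-y,Ay\rangle<0$ on $U$, and $p\in W(S)$ by (4). By (2) and F1, no $f$-bounded sequence satisfies $\|a_k-Sa_k\|\to0$. Hence A5 holds and $F(S)=\emptyset$. Theorem 1(ii) gives $x_n\to p$, although $D_f(p,x_n)=+\infty$ for all $n$.

In this geometry,

$$h_p(x)=\frac{\|x-p\|^2}{1-\|x\|^2}-1+\log(1-\|x\|^2).$$

If $\lambda_0\le\mu/c$, Remark 3 therefore gives the computable error bound

$$\|x_n-p\|^2\le\sigma_n(1-\log\sigma_n),\qquad\sigma_n=1-\|x_n\|^2\to0.$$

**Example 2.** On a flat face, Algorithm 1 can converge to a wrong point even with smooth data and standard parameters. Let $X=C=\mathbb R^2$, $U=\mathbb R\times(0,1)$, and

$$f(a,b)=\tfrac12a^2+b\log b+(1-b)\log(1-b),$$

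$$g((a,b),(a',b'))=ba'-ab',\qquad Sx=\nabla f^*(\nabla f(x)-(0,3)).$$

As in the proof of Theorem 2, A1–A5 hold, here with $c=1$. The solution set is $\Omega=(-\infty,0]\times\{0\}$.

Take $x_0=(1,\frac12)$, $\lambda_0=\mu=\beta_n=\frac12$ and $\alpha_n=\frac1{n+2}$. Write $x_n=(a_n,b_n)$, $y_n=(\tilde a_n,\tilde b_n)$ and $\ell_n=\log\frac{b_n}{1-b_n}$. Then $\tilde a_n\le a_n$, $\tilde b_n\le\exp(\ell_n+a_n/2)$, and

$$1-a_{n+1}=(1-\gamma_n)\big(1-a_n+\tfrac12\tilde b_n\big),\qquad\ell_{n+1}=(1-\gamma_n)\big(\ell_n+\tfrac12\tilde a_n\big)-\tfrac32.$$

By induction, $a_n\le1$ and $\ell_n\le-n/2$. Hence $b_n\to0$ and $\sum\tilde b_n<\infty$. Since $\sum\gamma_n=\infty$, the first recursion gives $a_n\to1$. Thus $x_n\to(1,0)\notin\Omega$.

## 6. Conclusions

Under Conditions F1, F2 and A1–A5, with solvable subproblems, the convergence theorem of [6] extends to Legendre functions with a proper domain when a solution is an interior point or a rotund boundary point. Finiteness of the Bregman distance to that solution is not needed. Among bounded domains in $\mathbb R^d$, the original algorithm solves every solvable problem exactly on the strictly convex ones. On other domains, the localized algorithm restores strong convergence if a solution exists and the mapping has an interior fixed point. We have not obtained convergence rates, and we do not know whether local uniform rotundity is necessary in infinite dimensions.

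## References

1. Blum, E.; Oettli, W. From optimization and variational inequalities to equilibrium problems. *Math. Stud.* **1994**, *63*, 123–145.
2. Yang, J.; Liu, H. The subgradient extragradient method extended to pseudomonotone equilibrium problems and fixed point problems in Hilbert space. *Optim. Lett.* **2020**, *14*, 1803–1816.
3. Censor, Y.; Gibali, A.; Reich, S. The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.* **2011**, *148*, 318–335.
4. Halpern, B. Fixed points of nonexpanding maps. *Bull. Am. Math. Soc.* **1967**, *73*, 957–961.
5. Eskandani, G.Z.; Raeisi, M.; Rassias, T.M. A hybrid extragradient method for solving pseudomonotone equilibrium problems using Bregman distance. *J. Fixed Point Theory Appl.* **2018**, *20*, 132.
6. Lotfikar, R.; Eskandani, G.Z.; Kim, J.-K.; Rassias, M.T. Subgradient extra-gradient algorithm for pseudomonotone equilibrium problems and fixed-point problems of Bregman relatively nonexpansive mappings. *Mathematics* **2023**, *11*, 4821.
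7. Oyewole, O.K.; Jolaoso, L.O.; Aremu, K.O. Strong convergence of a Bregman projection method for the solution of pseudomonotone equilibrium problems in Banach spaces. *Kyungpook Math. J.* **2024**, *64*, 69–94.
8. Uba, M.O. Strong convergence for countable generalized Bregman nonexpansive-type mappings with equilibrium and variational inequality constraints. *arXiv* **2026**, arXiv:2608.04427.
9. Bauschke, H.H.; Bolte, J.; Teboulle, M. A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications. *Math. Oper. Res.* **2017**, *42*, 330–348.
10. Cohen, M.B.; Sidford, A.; Tian, K. Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. In Proceedings of the 12th Innovations in Theoretical Computer Science Conference, 2021.
11. Burachik, R.S.; Iusem, A.N. A generalized proximal point algorithm for the variational inequality problem in a Hilbert space. *SIAM J. Optim.* **1998**, *8*, 197–216.
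12. Langenberg, N. On the cutting plane property and the Bregman proximal point algorithm. *J. Convex Anal.* **2011**, *18*, 601–619.
13. Kaplan, A.; Tichatschke, R. Interior proximal method for variational inequalities on non-polyhedral sets. *Discuss. Math. Differ. Incl. Control Optim.* **2007**, *27*, 71–93.
14. Pauwels, E. On the nature of Bregman functions. *arXiv* **2023**, arXiv:2302.02689.
15. Chen, H.; So, A.M.-C. On the iterate convergence of Bregman projected gradient method. *arXiv* **2026**, arXiv:2608.05035.
16. Chen, H.; Fan, J.; So, A.M.-C. A unified framework for iterate convergence of Bregman proximal methods. *arXiv* **2026**, arXiv:2608.05536.
17. De Marchi, A.; Malitsky, Y.; Taylor, A.B. Mirror descent algorithms with logarithmic barriers. *arXiv* **2026**, arXiv:2608.22834.
18. Wolff, J. Sur une généralisation d'un théorème de Schwarz. *C. R. Acad. Sci. Paris* **1926**, *182*, 918–920.
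19. Beardon, A.F. The dynamics of contractions. *Ergod. Theory Dyn. Syst.* **1997**, *17*, 1257–1266.
20. Takahashi, W.; Takeuchi, Y. Nonlinear ergodic theorem without convexity for generalized hybrid mappings in a Hilbert space. *J. Nonlinear Convex Anal.* **2011**, *12*, 399–406.
21. Bauschke, H.H.; Combettes, P.L. Construction of best Bregman approximations in reflexive Banach spaces. *Proc. Am. Math. Soc.* **2003**, *131*, 3757–3766.
22. Bauschke, H.H.; Borwein, J.M.; Combettes, P.L. Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces. *Commun. Contemp. Math.* **2001**, *3*, 615–647.
23. Brøndsted, A.; Rockafellar, R.T. On the subdifferentiability of convex functions. *Proc. Am. Math. Soc.* **1965**, *16*, 605–611. For total convexity: Butnariu, D.; Iusem, A.N. *Totally Convex Functions for Fixed Points Computation and Infinite Dimensional Optimization*; Kluwer: Dordrecht, The Netherlands, 2000.
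24. Fan, K. A generalization of Tychonoff's fixed point theorem. *Math. Ann.* **1961**, *142*, 305–310.
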